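# Functional structural equation models with sharp out-of-sample guarantees under endogenous shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction rules are often used under conditions that differ from those in which they were fitted. For functional structural equation models (SEMs), Kennerberg and Wit (2025) wrote the worst future risk as a linear combination of the risks in two observed environments. Their theorem requires every shift, observed or future, to be independent of the noise. We remove this requirement. Let the canonical correlation with the noise be at most $\rho$ for the observed shift and at most $\kappa$ for future shifts, so that $\rho=\kappa=1$ is no restriction. We prove that the worst risk at shift strength $\gamma$ equals their expression plus one explicit, observable term. The earlier guarantee survives up to the sharp factor $(1+\kappa)/(1-\rho\sqrt\gamma)$, and it can fail entirely once $\rho\sqrt\gamma\ge1$. We show that nonlinear predictors gain nothing under Gaussian noise, and for $\rho=0$ we find the exact strength at which the causal predictor becomes optimal. Finally, for $\rho<1$ and $(\rho,\kappa)\neq(0,0)$, we determine the minimax excess worst risk. With $n$ curves per environment and eigenvalue bounds $\lambda_j>0$, it is of order $\sum_j\lambda_j\min(1,j/n)^{1/4}$.

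## 1. Introduction

A small risk on the training distribution says little once the system that produced the data has changed. Any guarantee for the new situation rests on an assumption about the change. Structural equation models offer a convenient one: the equations stay fixed and receive an additional input, called a shift. Data from several environments then reveal the directions in which shifts occur.

Peters, Bühlmann and Meinshausen (2016) used such data to identify causes through *invariant causal prediction*. Rothenhäusler et al. (2021) turned to shifts of bounded size and showed that *anchor regression* minimizes an exact worst risk. Kania and Wit (2022) obtained a decomposition of this kind from two environments, known as *causal regularization*, and Kennerberg and Wit (2023) extended it to random coefficients. Kostin, Gnecco and Yang (2025) treated shifts in directions not seen in training. Kennerberg and Wit (2025, Theorem 3.7) carried the decomposition to functional targets and covariates. Over shifts at most $\gamma$ times as large as the observed one, they find the worst risk
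$$W_0(\beta)=\tfrac12R_+(\beta)+\left(\gamma-\tfrac12\right)R_\Delta(\beta),\tag{1}$$
where $R_+$ and $R_\Delta$ are the sum and the difference of the two observed risks.

These worst-risk formulas concern *exogenous* shifts, which are unrelated to the noise. Many interventions are *endogenous*. Changing a coefficient, clamping a variable, or adjusting a treatment to the state of a patient all add an input that depends on the noise.

The closest work allowing for this has a scalar target and finitely many covariates. Shen, Bühlmann and Taeb (2023) permit general changes of the noise, and Berarducci et al. (2026) dispense with the SEM altogether. Both define the future environments as those whose total second moment lies below one fixed matrix. The worst risk is then the quadratic risk at that matrix. This leaves open what an endogenous intervention of a given size can do. The answer below is generally not quadratic in $\beta$, so no single matrix describes it.

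Our purpose is to obtain the functional decomposition without exogeneity. Section 2 describes the model. Section 3 contains the main result, an exact formula for every degree of dependence between shifts and noise. From it we derive the precise range of validity of (1) and a version for nonlinear SEMs. We also repair a hypothesis of the earlier theorem. Section 4 studies the minimizer, and Section 5 gives an estimator with a matching lower bound. Proofs are in the Supplementary Materials.

The new term involves the fidelity of two covariance operators. Its interpretation as a maximal covariance is classical (Uhlmann, 1976; Olkin and Pukelsheim, 1982; Gelbrich, 1990). Bounding an unobserved correlation is a standard device in sensitivity analysis (Cinelli and Hazlett, 2020).

## 2. Functional structural equation models

### 2.1. Functional structural systems with general shifts

Let $H_Y=L^2([T_1,T_2])$, $H_X=H_Y^p$ and $H=H_Y\oplus H_X$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. Singular values are written $s_1\ge s_2\ge\cdots$. Random elements are square integrable unless stated otherwise. The second moment operator $K_U$ of $U$ is defined by $\langle u,K_Uv\rangle=\mathbb E[\langle U,u\rangle\langle U,v\rangle]$.

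The *canonical correlation* $\operatorname{cor}(U,V)$ is the least $r\ge0$ such that
$$\big|\mathbb E[\langle U,u\rangle\langle V,v\rangle]\big|\le r\,\langle u,K_Uu\rangle^{1/2}\langle v,K_Vv\rangle^{1/2}\quad\text{for all }u,v.$$
It is at most one, and it does not increase when bounded linear maps are applied to $U$ and $V$. It vanishes if they are independent and one of them is centered. Define the cross moment $C$ by $\langle u,Cv\rangle=\mathbb E[\langle U,u\rangle\langle V,v\rangle]$. Then
$$\operatorname{cor}(U,V)\le r\iff\begin{pmatrix}rK_U&C\\C^*&rK_V\end{pmatrix}\succeq0.\tag{2}$$

Following Kennerberg and Wit (2025), let $\mathcal T$ be a possibly unbounded linear operator such that $(I-\mathcal T)^{-1}$ extends to a bounded operator $\mathcal S$ on $H$. Fix a noise $\epsilon$ in $H$. A *shift* is a random element $A'$ of $H$, defined jointly with a copy of the noise, which we again call $\epsilon$. Their joint law is arbitrary. The equation $Z=\mathcal TZ+A'+\epsilon$ is understood through its solution
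$$Z^{A'}=(Y^{A'},X^{A'})=\mathcal S(\epsilon+A').$$

This includes changes of mechanism. Suppose $Z'=\mathcal T'(Z')+\epsilon$ for some map $\mathcal T'$, linear or not. Then $Z'=Z^{A'}$ with $A'=\mathcal T'(Z')-\mathcal TZ'$, provided this difference is defined and square integrable.

### 2.2. The two observed environments

We observe the unshifted environment $Z^O=\mathcal S\epsilon$ and one shifted environment $Z^A$. Their second moments are $M_O$ and $M_A$. The shift $A$ itself is not observed.

A linear predictor is a bounded operator $\beta:H_X\to H_Y$. Square integrable kernels are a special case. With $L_\beta(y,x)=y-\beta x$, put
$$R_{A'}(\beta)=\mathbb E\|L_\beta Z^{A'}\|^2,\qquad R_+=R_A+R_O,\qquad R_\Delta=R_A-R_O.$$
Thus (1) reads $W_0=R_O+\gamma R_\Delta$. Throughout, $\gamma>0$ and $\rho,\kappa\in[0,1]$ are fixed, and
$$\operatorname{cor}(\epsilon,A)\le\rho.\tag{3}$$

### 2.3. Example: a change of mechanism

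Consider the chain used by Kennerberg and Wit (2025), restricted to one basis function:
$$X(1)=\epsilon(2),\qquad Y=X(1)+\epsilon(1),\qquad X(2)=Y+\epsilon(3).$$
The noise scores are independent and standard normal. Suppose the second environment halves the effect of $Y$ on $X(2)$. This is the shift $A=(0,0,-Y/2)$.

Under the shift $tA$, the predictor $2X(2)$ has risk $2(t-1)^2+4$. Hence $R_O=6$, $R_A=4$ and $W_0=6-2\gamma$. At $\gamma=9$, formula (1) returns $-12$, while the shifts $3A$ and $-3A$ have risks $12$ and $36$. Exogeneity therefore cannot be dropped without changing the formula.

## 3. Functional worst risk decomposition without exogeneity

The *fidelity* of two positive trace class operators is
$$F(P,Q)=\operatorname{tr}\big[(P^{1/2}QP^{1/2})^{1/2}\big]=\|P^{1/2}Q^{1/2}\|_1.$$
An endogenous shift may partly cancel the noise, so the observed moments no longer determine its size. The next lemma describes what they still tell us.

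**Lemma 3.1.** *Let $U,V$ take values in the same separable Hilbert space, with $\operatorname{cor}(U,V)\le\rho$. Then $Q=K_{U+V}-(1-\rho^2)K_U$ is positive, and*
$$F(K_U,K_V)\le\rho\operatorname{tr}K_U+F(K_U,Q).$$
*Conversely, given $U$, every positive trace class $Q$ arises from some such $V$.*

A guarantee computed from $M_O$ and $M_A$ has to hold for every shift that could have produced them. This motivates our shift set.

**Definition 3.2 (Out-of-sample environments).** Let
$$\mathcal E_\rho(A)=\{\tilde A:\ \operatorname{cor}(\epsilon,\tilde A)\le\rho,\ K_{\epsilon+\tilde A}=K_{\epsilon+A}\},$$
$$C^\gamma_{\rho,\kappa}(A)=\{A':\ \operatorname{cor}(\epsilon,A')\le\kappa,\ K_{A'}\preceq\gamma K_{\tilde A}\text{ for some }\tilde A\in\mathcal E_\rho(A)\}.$$

By (3), this set contains every $A'$ with $\operatorname{cor}(\epsilon,A')\le\kappa$ and $K_{A'}\preceq\gamma K_A$. If $\rho=0$ it contains nothing else, because then $K_{\tilde A}=K_A$. The inequality $K_{A'}\preceq\gamma K_A$ is the kernel condition in Definition 3.2 of Kennerberg and Wit (2025).

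The following quantities are determined by the two observed environments:
$$D=M_A-(1-\rho^2)M_O,\qquad P_\beta=L_\beta M_OL_\beta^*,\qquad Q_\beta=L_\beta DL_\beta^*.$$
They are positive by Lemma 3.1. Write $W(\beta)$ for the supremum of $R_{A'}(\beta)$ over $C^\gamma_{\rho,\kappa}(A)$.

**Theorem 3.3 (Worst risk decomposition).** *For every bounded $\beta$,*
$$W(\beta)=\tfrac12R_+(\beta)+\left(\gamma-\tfrac12\right)R_\Delta(\beta)+2\big(\rho\gamma+\kappa\sqrt\gamma\big)\Big(\rho R_O(\beta)+F(P_\beta,Q_\beta)\Big).\tag{4}$$
*The supremum is attained by some $A'$, with an associated $\tilde A\in\mathcal E_\rho(A)$. If $\rho=\kappa$, one can take $A'=-\sqrt\gamma\tilde A$. If $\epsilon$ is centered Gaussian, one can take $(\epsilon,\tilde A,A')$ centered Gaussian.*

At $\rho=\kappa=0$ the last term vanishes and we recover (1). At $\rho=\kappa=1$ nothing is assumed about dependence. When $\rho=\kappa$, the worst case only reverses and rescales an intervention compatible with the observed moments.

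Formula (4) is also the best possible guarantee over the smaller set defined by $\operatorname{cor}(\epsilon,A')\le\kappa$ and $K_{A'}\preceq\gamma K_A$. Any bound for that set which is valid under (3) and depends only on $(M_O,M_A)$ must also hold with $\tilde A$ in place of $A$. It is therefore at least $W$. For centered Gaussian $(\epsilon,A)$, the same argument applies to bounds that use the entire laws of $Z^O$ and $Z^A$.

Substituting $R_\Delta=\operatorname{tr}Q_\beta-\rho^2R_O$ gives the equivalent form
$$W(\beta)=a\operatorname{tr}P_\beta+\gamma\operatorname{tr}Q_\beta+2c\,F(P_\beta,Q_\beta),\tag{5}$$
where
$$a=1+\rho^2\gamma+2\rho\kappa\sqrt\gamma,\qquad c=\rho\gamma+\kappa\sqrt\gamma,\qquad a\gamma-c^2=\gamma(1-\kappa^2)\ge0.$$

We can now say exactly how far the exogenous formula can be trusted.

**Corollary 3.4.** *If $\rho\sqrt\gamma<1$, then*
$$W_0(\beta)\le W(\beta)\le\frac{1+\kappa}{1-\rho\sqrt\gamma}\,W_0(\beta).$$
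*For every $\mathcal S$ and $\epsilon$, some $A$ satisfying (3) gives equality on the right for all $\beta$. If $\rho\sqrt\gamma\ge1$, some such $A$ gives $W_0(\beta)\le0$ and $W(\beta)\ge R_O(\beta)$ for all $\beta$.*

So dependence in the future shift alone costs at most a factor of two. Dependence in the observed shift limits extrapolation by (1) to $\gamma<\rho^{-2}$.

Kennerberg and Wit (2025) name nonlinear functional SEMs as a direction for further work. There, even an exogenous shift has an *effect* $V^{A'}=Z^{A'}-Z^O$ that depends on the noise. Theorem 3.3 covers these models when shifts are measured by their effects.

**Corollary 3.5.** *Let $\mathcal S:H\to H$ be any Borel bijection, for instance $(I-\mathcal T)^{-1}$ for a nonlinear strict contraction $\mathcal T$. Impose square integrability, (3) and Definition 3.2 on the pairs $(Z^O,V^{A'})$ in place of $(\epsilon,A')$. Then (4) holds.*

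The earlier theorem also allows exogenous shifts to be restricted to a class $\mathcal A$, under the hypothesis $\sqrt\gamma A\in\overline{\mathcal A}$. As stated, this hypothesis is too weak. For $A\ne0$, the class $\mathcal A=\{0\}\cup\{tA:t>\sqrt\gamma\}$ satisfies it, but only the zero shift is admissible. The exact condition is as follows.

**Proposition 3.6.** *Suppose $A$ and all members of $\mathcal A$ have canonical correlation zero with $\epsilon$. Let $\mathcal C=\{A'\in\mathcal A:K_{A'}\preceq\gamma K_A\}$ be nonempty. Then $\sup_{\mathcal C}R_{A'}(\beta)=W_0(\beta)$ for all $\mathcal S$ as in Section 2.1 and all $\beta$ if and only if*
$$\sup_{A'\in\mathcal C}\mathbb E\|A'\|^2=\gamma\,\mathbb E\|A\|^2.$$

In particular, $\sqrt\gamma A\in\overline{\mathcal C}$ suffices. This is the property used in the earlier proof.

## 4. Functional worst-risk minimization

As a supremum of convex risks, $W$ is convex. Section 4.1 compares its infimum with what nonlinear predictors can achieve. Section 4.2 determines when the causal predictor minimizes it.

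### 4.1. Minimization over all predictors

For a Borel map $f:H_X\to H_Y$, let $R_{A'}(f)=\mathbb E\|Y^{A'}-f(X^{A'})\|^2$.

**Theorem 4.1.** *Let $\epsilon$ be centered Gaussian. There is a shift $A^\star\in C^\gamma_{\rho,\kappa}(A)$ such that*
$$\inf_f\ \sup_{A'\in C^\gamma_{\rho,\kappa}(A)}R_{A'}(f)=\inf_fR_{A^\star}(f)=\inf_{\beta\text{ of finite rank}}W(\beta).$$

The observed shift need not be Gaussian. The proof uses the classical argument of a least favourable Gaussian law. Nguyen et al. (2023) use that argument for Wasserstein balls in finite dimension.

### 4.2. Optimality of the causal predictor

Let $\rho=0$. Call $\beta_0$ *invariant* if $R_\Delta(\beta_0)=0$. An example is the causal operator in an equation $Y=\beta_0X+\epsilon(1)$ that receives no shift. Put $\xi=Y^O-\beta_0X^O$ and $D_X=K_{X^A}-K_{X^O}$.

**Theorem 4.2.** *Let $\rho=0$. An invariant $\beta_0$ minimizes $W$ over all bounded operators if and only if*
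$$\big(\mathbb E[\langle\xi,u\rangle\langle X^O,v\rangle]\big)^2\le\kappa^2\gamma\,\langle u,K_\xi u\rangle\langle v,D_Xv\rangle\quad\text{for all }u,v.\tag{6}$$

For $\kappa=0$, condition (6) requires $\beta_0$ to be an observational least squares solution already. For $\kappa>0$, the causal predictor can become optimal at a finite $\gamma$ even under confounding. Qu and Kwon (2024) found a related exact recovery property for a square-root objective in instrumental variables regression.

### 4.3. Illustration of population risk minimization

Return to the chain of Section 2.3. Now let $A$ add independent, centered, exogenous scores of variance $s^2$ to the two covariates, and take $\rho=0$. With $u=1-\beta_1-\beta_2$,
$$R_O=(1-\beta_2)^2+\beta_2^2+u^2,\qquad R_\Delta=s^2(\beta_2^2+u^2),\qquad W=R_O+\gamma R_\Delta+2\kappa\sqrt{\gamma R_OR_\Delta}.$$
If $\kappa=0$, the minimizer gives weight $1/(2+\gamma s^2)>0$ to the noncausal covariate $X(2)$ for every $\gamma$. If $\kappa>0$, the causal predictor $(1,0)$ is optimal exactly when $\kappa^2\gamma s^2\ge1$.

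## 5. Estimation of the worst risk minimizer

We observe two independent samples, each consisting of $n$ independent complete curves, one from $Z^O$ and one from $Z^A$. Predictors range over $\mathcal B=\{\beta:\|\beta\|\le b\}$, where $b>0$. Section 5.1 analyzes a plug-in estimator, and Section 5.2 shows that its rate is optimal.

### 5.1. A plug-in estimator

Let $\hat M_O$ and $\hat M_A$ be the empirical second moments. Let $\hat D_+$ be the positive part of $\hat D=\hat M_A-(1-\rho^2)\hat M_O$. Define $\hat W$ by (5), with $(\hat M_O,\hat D_+)$ in place of $(M_O,D)$. By the converse in Lemma 3.1, $\hat W$ is itself a worst risk, so it is convex. No truncation level or sample splitting is needed.

Let $\lambda_1\ge\lambda_2\ge\cdots>0$ be summable and let $\nu\ge3$. The class $\mathcal P(\lambda,\nu)$ consists of the systems satisfying (3) for which, in both environments $e\in\{O,A\}$,
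$$s_j(M_e)\le\lambda_j\ \text{ for all }j,\qquad\mathbb E\langle Z^e,u\rangle^4\le\nu\langle u,M_eu\rangle^2\ \text{ for all }u.$$
Put
$$w_j=\min(1,j/n)^{1/4},\qquad r_n=\sum_{j\ge1}\lambda_jw_j.$$

**Theorem 5.1.** *For every system satisfying (3), $\sup_{\mathcal B}|\hat W-W|\to0$ almost surely. On $\mathcal P(\lambda,\nu)$,*
$$\mathbb E\sup_{\beta\in\mathcal B}|\hat W(\beta)-W(\beta)|\le113\,(a+\gamma)(1+b^2)\sqrt\nu\;r_n.$$
*If $\rho=\kappa=0$, the bound holds with $\sum_j\lambda_jw_j^2$ in place of $r_n$.*

Both criteria are continuous on $\mathcal B$ in the strong operator topology, in which a countable set of finite rank operators is dense. For any $\delta>0$ we can therefore choose a measurable finite rank $\hat\beta\in\mathcal B$ that minimizes $\hat W$ up to $\delta$. It satisfies
$$W(\hat\beta)-\inf_{\mathcal B}W\le2\sup_{\mathcal B}|\hat W-W|+\delta.$$

### 5.2. Optimality of the rate

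**Theorem 5.2.** *Let $\rho<1$ and $(\rho,\kappa)\ne(0,0)$. There is $c_0>0$, depending only on $(\gamma,\rho,\kappa,b)$, such that for all $n$, all $\lambda$ and every estimator $\hat\beta$ with values in $\mathcal B$,*
$$\sup_{\mathcal P(\lambda,\nu)}\mathbb E\Big[W(\hat\beta)-\inf_{\mathcal B}W\Big]\ge c_0\sum_{j\ge4}\lambda_jw_j\ge\frac{c_0\,r_n}{1+3\lambda_1/\lambda_4}.$$
*This remains true if only Gaussian systems are considered.*

The minimax rate is thus $r_n$ for every $\lambda$, with no logarithmic gap. For $\lambda_j=j^{-\alpha}$,
$$r_n\asymp\begin{cases}n^{-1/4},&\alpha>5/4,\\ n^{-1/4}\log n,&\alpha=5/4,\\ n^{-(\alpha-1)},&1<\alpha<5/4.\end{cases}$$
For Brownian-type curves, where $\alpha=2$, the rate is $n^{-1/4}$, while the exogenous problem has rate at most $n^{-1/2}$. Informally, a shift of variance $n^{-1/2}$ cannot be reliably detected, yet it changes the risk by order $n^{-1/4}$ when aligned with the noise.

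## 6. Conclusion

The functional worst-risk decomposition extends to arbitrary dependence between shifts and noise, at the price of one observable term. That term determines when the exogenous formula can be trusted. It can make the causal predictor exactly optimal, and it changes the rate of estimation.

Some restrictions remain. The bounds $\rho$ and $\kappa$ are chosen by the user, although the data rule out any $\rho$ for which $D$ is not positive. For $\rho>0$ and non-Gaussian data, information beyond second moments might give a smaller guarantee. Our lower bound does not cover $\rho=1$, and we have not treated discretely observed curves.

## Supplementary Materials: Proofs

We use the following facts about compact operators (Gohberg and Krein, 1969; Simon, 2005).

- If $\operatorname{rank}(X-Y)\le k$, then $s_{i+k}(X)\le s_i(Y)$ (Weyl).
- $\|XY\|_1\le\sum_js_j(X)s_j(Y)$ (Horn).
- $\sum_j|s_j(X)-s_j(Y)|\le\|X-Y\|_1$ (Lidskii–Mirsky).
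- Each sum $\sum_{j\le k}s_j(\cdot)$ is a norm (Ky Fan).

Every positive trace class operator is the covariance of a centered Gaussian element. We enlarge probability spaces when independent Gaussian elements are needed.

A random element $U$ corresponds to the Hilbert–Schmidt operator $\mathbf U:u\mapsto\langle U,u\rangle$ into $L^2(\mathbb P)$. Every Hilbert–Schmidt operator into $L^2(\mathbb P)$ arises in this way. Moreover, $K_U=\mathbf U^*\mathbf U$ and $\mathbb E\langle U,V\rangle=\operatorname{tr}(\mathbf U^*\mathbf V)$.

We also need three standard properties of the fidelity.

**(F1)** *For Hilbert–Schmidt $X,Y$ with a common domain, $F(X^*X,Y^*Y)=\|XY^*\|_1$.* This follows from the polar decompositions of $X$ and $Y$. In particular, $F$ is symmetric, $F(P,tQ)=\sqrt t\,F(P,Q)$, and $F(P,Q)\le(\operatorname{tr}P\operatorname{tr}Q)^{1/2}$.

**(F2)** *$F$ is increasing and subadditive in each argument.* Monotonicity follows from that of the operator square root. By (F1), $F(P,Q+Q')$ is the trace norm of the row operator $(P^{1/2}Q^{1/2},\,P^{1/2}Q'^{1/2})$, which gives subadditivity. Consequently,
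$$|F(P,Q')-F(P,Q)|\le F(P,G)\quad\text{whenever }-G\preceq Q'-Q\preceq G.$$

**(F3)** *$|\mathbb E\langle U,V\rangle|\le\operatorname{cor}(U,V)\,F(K_U,K_V)$.* Let $\Pi_U,\Pi_V$ project onto the closed ranges of $\mathbf U,\mathbf V$. Then $\|\Pi_U\Pi_V\|=\operatorname{cor}(U,V)$ and $\operatorname{tr}(\mathbf U^*\mathbf V)=\operatorname{tr}(\mathbf V\mathbf U^*\Pi_U\Pi_V)$. Now apply (F1).

### S.1. Proof of Lemma 3.1

Let $C$ be the cross moment of $U$ and $V$. If $\rho>0$, then by (2) there is a centered Gaussian pair $(U_1,V_1)$ with second moments $K_U,K_V$ and cross moment $C/\rho$. If $\rho=0$, take $U_1,V_1$ independent with these second moments. In both cases,
$$K_{\rho U_1+V_1}=\rho^2K_U+K_V+C+C^*=Q.$$
Hence $Q\succeq0$. By (F1) and the triangle inequality,
$$F(K_U,K_V)=\|\mathbf U_1\mathbf V_1^*\|_1\le\|\mathbf U_1(\rho\mathbf U_1+\mathbf V_1)^*\|_1+\rho\|\mathbf U_1\mathbf U_1^*\|_1=F(K_U,Q)+\rho\operatorname{tr}K_U.$$

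For the converse, put $V=-\rho^2U+G$, where $G$ is centered Gaussian, independent of $U$, with covariance $\rho^2(1-\rho^2)K_U+Q$. Then $K_V=\rho^2K_U+Q$ and $C=-\rho^2K_U$. So $\operatorname{cor}(U,V)\le\rho$ by Cauchy–Schwarz. Also $K_{U+V}=(1-\rho^2)K_U+Q$. ∎

### S.2. Proof of Theorem 3.3

Fix $\beta$ and omit it from the notation. Put
$$L=L_\beta\mathcal S,\qquad N=K_{\epsilon+A}-(1-\rho^2)K_\epsilon,\qquad\Phi=\rho R_O+F(P,Q).$$
Then $N\succeq0$ by Lemma 3.1, $P=LK_\epsilon L^*$ and $Q=LNL^*$. We must show that $W=R_O+\gamma R_\Delta+2c\Phi$.

**Step 1: Bound the risk of an admissible shift.** Let $A'$ and $\tilde A$ be as in Definition 3.2. Set $U=L\epsilon$, $V=L\tilde A$ and $V'=LA'$. Then $\operatorname{cor}(U,V)\le\rho$ and $K_{U+V}-(1-\rho^2)K_U=Q$. Lemma 3.1 gives
$$F(P,K_V)\le\Phi.$$
Since $R_\Delta=\operatorname{tr}K_V+2\mathbb E\langle U,V\rangle$, property (F3) yields
$$\operatorname{tr}K_V\le R_\Delta+2\rho\Phi.$$
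Finally, $K_{V'}\preceq\gamma K_V$ and $\operatorname{cor}(U,V')\le\kappa$. By (F2) and (F3),
$$R_{A'}=R_O+\operatorname{tr}K_{V'}+2\mathbb E\langle U,V'\rangle\le R_O+\gamma(R_\Delta+2\rho\Phi)+2\kappa\sqrt\gamma\,\Phi.\tag{7}$$

**Step 2: Construct an optimal coupling with the noise.** We find a random element $\Theta$ of $H$ such that
$$K_\Theta=N,\qquad\mathbb E\langle L\epsilon,L\Theta\rangle=F(P,Q).\tag{8}$$
Let $\mathbf E:H\to L^2(\mathbb P)$ be the operator of $\epsilon$, and let $X=N^{1/2}L^*L\mathbf E^*$. By (F1), $\|X\|_1=F(P,Q)$. The polar decomposition of $X$ provides a partial isometry $J:H\to L^2(\mathbb P)$ with $JX=|X|$. Its range is $(\ker X)^\perp$, which lies in the closed range of $\mathbf E$.

Let $J'$ be an isometry that maps an orthonormal basis of $H$ to independent standard normal variables, independent of $\epsilon$. Its range is orthogonal to that of $\mathbf E$. Hence $J+J'(I-J^*J)^{1/2}$ is an isometry. Define $\Theta$ through the Hilbert–Schmidt operator
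$$\boldsymbol\Theta=\big(J+J'(I-J^*J)^{1/2}\big)N^{1/2}.$$
Then $K_\Theta=N$, and
$$\mathbb E\langle L\epsilon,L\Theta\rangle=\operatorname{tr}(L\mathbf E^*JN^{1/2}L^*)=\operatorname{tr}(JX)=\|X\|_1.$$
This proves (8).

**Step 3: Construct the extremal shifts.** Let $B=\rho\epsilon+\Theta$. By (8), $\mathbb E\langle L\epsilon,LB\rangle=\Phi$. Let $B'$ be centered Gaussian with covariance $K_B$, independent of $(\epsilon,B)$. Define
$$\tilde A=-\rho B+\sqrt{1-\rho^2}\,B',\qquad A'=\sqrt\gamma\big(\kappa B-\sqrt{1-\kappa^2}\,B'\big).$$
Then $K_{\tilde A}=K_B$ and $K_{A'}=\gamma K_B$. Cauchy–Schwarz gives $\operatorname{cor}(\epsilon,\tilde A)\le\rho$ and $\operatorname{cor}(\epsilon,A')\le\kappa$. If $C$ is the cross moment of $\epsilon$ and $B$, then
$$K_{\epsilon+\tilde A}=K_\epsilon+K_B-\rho(C+C^*)=(1-\rho^2)K_\epsilon+K_{B-\rho\epsilon}=(1-\rho^2)K_\epsilon+N=K_{\epsilon+A}.$$
Thus $\tilde A\in\mathcal E_\rho(A)$ and $A'\in C^\gamma_{\rho,\kappa}(A)$.

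**Step 4: Compute their risk.** From $R_{\tilde A}=R_A$ we get $\mathbb E\|LB\|^2=R_\Delta+2\rho\Phi$. Therefore
$$R_{A'}=R_O+\gamma\,\mathbb E\|LB\|^2+2\kappa\sqrt\gamma\,\Phi,$$
which is equality in (7).

If $\rho=\kappa$, then $A'=-\sqrt\gamma\tilde A$. If $\epsilon$ is centered Gaussian, all scores constructed above lie in one Gaussian subspace of $L^2(\mathbb P)$, so the triple is centered Gaussian. ∎

### S.3. Proofs of Corollaries 3.4 and 3.5

For Corollary 3.4, the left inequality is immediate from (4). Put $x=\rho\sqrt\gamma$, $u=R_O^{1/2}$ and $v=(\gamma\operatorname{tr}Q_\beta)^{1/2}$. Then $W_0=(1-x^2)u^2+v^2$. For $x<1$, use (F1) and $2uv\le(1-x)u^2+v^2/(1-x)$ to obtain
$$W-W_0\le(x+\kappa)(2xu^2+2uv)\le\frac{x+\kappa}{1-x}\,W_0.$$

By the converse in Lemma 3.1, for each $\theta\ge0$ there is an $A$ satisfying (3) with $D=\theta M_O$. The choice $\theta=(1-x)^2/\gamma$ makes both inequalities equalities. For $x\ge1$, the choice $\theta=0$ gives $W_0=(1-x^2)R_O\le0$ and $W=aR_O\ge R_O$. ∎

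For Corollary 3.5, recall that a Borel bijection of $H$ has a Borel inverse. Hence every $V$ defined jointly with a copy of $Z^O$ is the effect of the shift $\mathcal S^{-1}(Z^O+V)-\mathcal S^{-1}(Z^O)$. Apply Theorem 3.3 with the identity as solution operator, $Z^O$ as noise and $V^A$ as observed shift. That theorem does not require centered noise. ∎

### S.4. Proof of Proposition 3.6

For $A'\in\mathcal C$, let $\Gamma=\gamma K_A-K_{A'}$, so that $0\preceq\Gamma\preceq\gamma K_A$. With $L=L_\beta\mathcal S$,
$$0\le W_0(\beta)-R_{A'}(\beta)=\operatorname{tr}(L\Gamma L^*)\le\|L\|^2\operatorname{tr}\Gamma.$$
This proves sufficiency.

Suppose instead that $\operatorname{tr}\Gamma\ge\delta>0$ throughout $\mathcal C$. Choose a finite rank projection $\Pi$ with $\gamma\operatorname{tr}((I-\Pi)K_A)\le\delta/2$. Take $\beta=0$ and a unitary $\mathcal S$ that maps the range of $\Pi$ into $H_Y$. This corresponds to $\mathcal T=I-\mathcal S^{-1}$. Then $L^*L\succeq\Pi$, so $\operatorname{tr}(L\Gamma L^*)\ge\operatorname{tr}(\Pi\Gamma)\ge\delta/2$ throughout $\mathcal C$. ∎

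### S.5. Proof of Theorem 4.1

**Step 1: The admissible moments form a compact convex set.** Let $\mathcal K$ be the set of pairs $(K_{(\epsilon,\tilde A)},K_{(\epsilon,A')})$ arising in Definition 3.2. Any positive trace class operator on $H\oplus H$ with first diagonal block $K_\epsilon$ is the covariance of a centered Gaussian pair. The first component of that pair is a copy of $\epsilon$. By (2), $\mathcal K$ is therefore described exactly by linear equalities and linear operator inequalities. It is convex and closed in trace norm.

We have $K_{\tilde A}\preceq2(K_\epsilon+K_{\epsilon+A})$ and $K_{A'}\preceq\gamma K_{\tilde A}$. A positive $2\times2$ block operator is at most twice its block diagonal. So every operator $K$ occurring in $\mathcal K$ lies below one fixed trace class operator $K_0$. For a finite rank projection $\Pi$,
$$\|K-\Pi K\Pi\|_1\le2\|(I-\Pi)K^{1/2}\|_2\|K^{1/2}\|_2\le2\big(\operatorname{tr}((I-\Pi)K_0)\operatorname{tr}K_0\big)^{1/2}.$$
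The right side can be made arbitrarily small. Hence $\mathcal K$ is totally bounded, and thus compact.

**Step 2: Exchange infimum and supremum.** The risk is continuous and affine on the compact convex set $\mathcal K$. It is continuous and convex on the vector space of finite rank $\beta$. Under these conditions the minimax theorem of Sion (1958) gives
$$\inf_\beta W(\beta)=\max_{\mathcal K}\inf_\beta R_{A'}(\beta).$$
Realize a maximizer by a centered Gaussian pair $(\epsilon,A^\star)$.

The conditional expectation of $Y^{A^\star}$ given the first $m$ coordinates of $X^{A^\star}$ is a finite rank linear function of $X^{A^\star}$. By martingale convergence, it tends in $L^2$ to $\mathbb E[Y^{A^\star}\mid X^{A^\star}]$. Therefore
$$\inf_\beta W(\beta)=\inf_fR_{A^\star}(f)\le\inf_f\sup_{A'}R_{A'}(f)\le\inf_\beta W(\beta).\qquad∎$$

### S.6. Proof of Theorem 4.2

Invariance means $L_{\beta_0}D^{1/2}=0$. Hence $Q_{\beta_0+th}=t^2hD_Xh^*$ for every bounded $h$. For $t\ge0$, formula (5) becomes
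$$W(\beta_0+th)=\mathbb E\|\xi-thX^O\|^2+\gamma t^2\operatorname{tr}(hD_Xh^*)+2t\kappa\sqrt\gamma\,F(P_{\beta_0+th},hD_Xh^*).$$
The fidelity here is continuous in $t$ by (F1). Since $W$ is convex, $\beta_0$ is a minimizer exactly when every right derivative at $t=0$ is nonnegative. This is the condition
$$\mathbb E\langle\xi,hX^O\rangle\le\kappa\sqrt\gamma\,F(K_\xi,hD_Xh^*)\quad\text{for all }h.\tag{9}$$
Taking $h=\pm\langle\cdot,v\rangle u$ gives (6).

Conversely, under (6), the block operator with diagonal entries $K_\xi$ and $\kappa^2\gamma D_X$ and with the cross moment of $(\xi,X^O)$ off the diagonal is positive. Let $(\xi_1,X_1)$ be centered Gaussian with this covariance. By (F3),
$$\mathbb E\langle\xi,hX^O\rangle=\mathbb E\langle\xi_1,hX_1\rangle\le F(K_\xi,\kappa^2\gamma\,hD_Xh^*),$$
which is (9). ∎

### S.7. Proof of Theorem 5.1

Let $m_j=\min(1,j/n)$. For $q\in\{0,1/4\}$, define
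$$\|E\|_{(q)}=\sum_jm_j^{-q}s_j(E).$$
The weights are nonincreasing and equal one for $j\ge n$. So this is a norm, by Ky Fan's inequality, and it dominates $\|E\|_{(0)}=\|E\|_1$.

**Step 1: Bound the error of an empirical second moment.** Fix an environment. Write $Z$ for its curve, $M$ for its second moment and $E=\hat M-M$. We claim that
$$\mathbb E\|E\|_{(q)}\le14\sqrt\nu\sum_j\lambda_jm_j^{1/2-q}.\tag{10}$$

Let $\Pi_k$ project onto the orthogonal complement of $k$ leading eigenvectors of $M$. Put $E_k=\Pi_kE\Pi_k$ and $t_k=\sum_{i>k}\lambda_i$. Minkowski's inequality, applied to the squared scores, gives $\mathbb E\|\Pi_kZ\|^4\le\nu t_k^2$. Hence
$$\mathbb E\|E_k\|_2\le t_k\sqrt{\nu/n},\qquad\mathbb E\|E_k\|_1\le2t_k.$$
Since $E-E_k$ has rank at most $2k$, we have $s_{2k+i}(E)\le s_i(E_k)$.

For $1\le l\le n$ and $3l-2\le j\le3l$, it follows that
$$s_j(E)\le s_l(E_{l-1})\le\|E_{l-1}\|_2/\sqrt l.$$
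Also $m_j\ge l/n$. The indices $j\le3n$ therefore contribute at most
$$3\sqrt\nu\,n^{q-1/2}\sum_{l=1}^nt_{l-1}l^{-1/2-q}=3\sqrt\nu\,n^{q-1/2}\sum_i\lambda_i\sum_{l\le\min(i,n)}l^{-1/2-q}\le12\sqrt\nu\sum_i\lambda_im_i^{1/2-q}.$$
The indices $j>3n$ contribute at most $\mathbb E\|E_n\|_1\le2t_n$. This proves (10).

**Step 2: Take the positive part.** Put
$$\delta_q=\|\hat M_O-M_O\|_{(q)}+\|\hat M_A-M_A\|_{(q)}.$$
Since $D\succeq0$, we have $-\hat D\preceq|\hat D-D|$. By the min–max principle, the negative part $\hat D_-$ satisfies $s_j(\hat D_-)\le s_j(\hat D-D)$. As $\hat D_+=\hat D+\hat D_-$, we obtain
$$\|\hat D_+-D\|_{(q)}\le2\delta_q.\tag{11}$$

**Step 3: Perturb the fidelity.** Let $L=L_\beta$, so that $\|L\|^2\le1+b^2$. For positive trace class $M,K,K'$, properties (F1) and (F2) and Horn's inequality give
$$\begin{aligned}\big|F(LML^*,LK'L^*)-F(LML^*,LKL^*)\big|&\le\big\|M^{1/2}L^*L\,|K'-K|^{1/2}\big\|_1\\&\le(1+b^2)\sum_j\sqrt{s_j(M)\,s_j(K'-K)}.\end{aligned}\tag{12}$$

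The last sum is at most $(\operatorname{tr}M\,\|K'-K\|_1)^{1/2}$. Means of integrable i.i.d. elements of a separable Banach space converge almost surely (Bosq, 2000, Theorem 2.4). Applied in the trace class, this gives $\delta_0\to0$. Together with (5), (11) and (12), it proves uniform consistency.

**Step 4: Obtain the rate.** The last sum in (12) is also at most
$$\tfrac12\sum_jw_js_j(M)+\tfrac12\|K'-K\|_{(1/4)}.$$
First replace $\hat D_+$ by $D$, with $M=\hat M_O$. Here $\sum_jw_js_j(\hat M_O)\le r_n+\delta_{1/4}$ by the Lidskii–Mirsky inequality. Then replace $\hat M_O$ by $M_O$, with $M=D$. Here $s_j(D)\le\lambda_j$, because $0\preceq D\preceq M_A$.

In total, the fidelity changes by at most $(1+b^2)(r_n+2\delta_{1/4})$. The two trace terms in (5) change by at most $(1+b^2)(a+2\gamma)\delta_0$. Since $2c\le a+\gamma$,
$$\sup_{\mathcal B}|\hat W-W|\le(1+b^2)(a+\gamma)(r_n+4\delta_{1/4}).$$
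By (10), $\mathbb E\delta_{1/4}\le28\sqrt\nu\,r_n$, which gives the stated bound. If $\rho=\kappa=0$, then $c=0$ and only the trace terms remain. In that case use (10) with $q=0$. ∎

### S.8. Proof of Theorem 5.2

We hide a small shift of the target in a random subspace at each dyadic scale. Put $\tau=\min(b,1/2)$ and $t=c\tau/a$. Both are positive. Let $0<\eta\le\min(1,1/t)$, to be chosen later. The constants $C_1,C_2$ below depend only on $(\gamma,\rho,\kappa,b)$.

**Step 1: Define a family of Gaussian systems.** Fix $m$. For $0\le k\le m$, let
$$d_k=2^k,\qquad N_k=4(2^{k+1}-1),\qquad\sigma_k^2=\frac{\lambda_{N_k}}{2+t^2},\qquad h_k=\eta w_{d_k}.$$
Identify $H_X$ with $H_Y$ by a unitary map, and fix a subspace $\bigoplus_k\mathbb R^{2d_k}$. For orthogonal $d_k\times d_k$ matrices $U_k$, define on this subspace
$$\Lambda=\bigoplus_k\sigma_k^2I,\qquad\Delta=\bigoplus_kh_kI,\qquad J=\bigoplus_k\begin{pmatrix}0&U_k^\top\\U_k&0\end{pmatrix},\qquad\Pi_\pm=\frac{I\pm J}2.$$
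Extend these operators by zero. They commute, and $\Pi_\pm$ are mutually orthogonal projections. With $G=\Delta\Lambda$ and $g=\operatorname{tr}G$,
$$\operatorname{tr}(G\Pi_+)=g/2,\qquad\operatorname{tr}(\Delta^2\Lambda)\le\eta g.$$

Take $\mathcal S=I$ and $\zeta\sim\mathcal N(0,\Lambda)$, and set
$$Z^O=(\zeta,\,t\Delta\zeta),\qquad D=\operatorname{diag}(\Delta^2\Lambda\Pi_+,\ \Delta^2\Lambda).$$
The construction in S.1 supplies a shift satisfying (3) with $Z^A\sim\mathcal N(0,(1-\rho^2)M_O+D)$.

Block $k$ of $H$ has dimension $4d_k$, and blocks $0,\dots,k$ have total dimension $N_k$. On block $k$, both second moments have norm at most $(2+t^2)\sigma_k^2=\lambda_{N_k}$. So every system in the family belongs to $\mathcal P(\lambda,\nu)$.

**Step 2: Bound the optimal worst risk from above.** For $\beta^\circ=\tau\Pi_+\in\mathcal B$,
$$P_{\beta^\circ}=(I-t\tau\Delta\Pi_+)^2\Lambda\preceq\Lambda,\qquad Q_{\beta^\circ}=(1+\tau^2)\Delta^2\Lambda\Pi_+.$$
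Thus $\operatorname{tr}P_{\beta^\circ}\le\operatorname{tr}\Lambda-t\tau g+t^2\tau^2\eta g$ and $\operatorname{tr}Q_{\beta^\circ}\le\eta g$. By (F2),
$$F(P_{\beta^\circ},Q_{\beta^\circ})\le\sqrt{1+\tau^2}\,g/2\le(1+\tau^2/2)\,g/2.$$
Using (5) and $at=c\tau$,
$$\inf_{\mathcal B}W\le a\operatorname{tr}\Lambda+cg-\tfrac12c\tau^2g+C_1\eta g.\tag{13}$$

**Step 3: Bound the worst risk of any predictor from below.** Let $V=(\Delta\Pi_+\zeta,\,-2\tau\Delta\Pi_-\zeta)$. Since $\Pi_+\Pi_-=0$ and $2\tau\le1$, we have $K_V\preceq D$. For $\beta\in\mathcal B$, properties (F2) and (F3) give
$$\begin{aligned}F(P_\beta,Q_\beta)&\ge\mathbb E\big\langle\zeta-t\beta\Delta\zeta,\ \Delta\Pi_+\zeta+2\tau\beta\Delta\Pi_-\zeta\big\rangle\\&\ge g/2+2\tau\operatorname{tr}(\beta G\Pi_-)-tb(1+b)\eta g.\end{aligned}$$
Also $\operatorname{tr}P_\beta\ge\operatorname{tr}\Lambda-2t\operatorname{tr}(\beta G)$ and $\operatorname{tr}Q_\beta\ge0$. Insert these bounds in (5), use $2\Pi_-=I-J$ and $at=c\tau$, and subtract (13). This yields
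$$W(\beta)-\inf_{\mathcal B}W\ge\tfrac12c\tau^2g-2c\tau\operatorname{tr}(\beta GJ)-C_2\eta g.\tag{14}$$

**Step 4: Bound the information in the data.** Let the $U_k$ be independent and Haar distributed. The observational sample is independent of them. The shifted sample splits into independent blocks, and the law of block $k$ depends only on $U_k$.

In block $k$, divide $Y$ by $\sigma_k$ and $X$ by $\sigma_kh_k$. Neither the law of $X$ nor the regression of $Y$ on $X$ depends on $U_k$. The conditional covariance of $Y$ is $vI+h_k^2\Pi_+$, where
$$v=\frac{1-\rho^2}{1+(1-\rho^2)t^2}>0.$$
Compare this with the law that has conditional covariance $vI$ and is otherwise the same. With $x=h_k^2/v$, the Kullback–Leibler divergence per observation is $\frac{d_k}2(x-\log(1+x))\le d_kx^2/4$.

Mutual information is at most the average divergence to any fixed law. Since $h_k^4\le\eta^4d_k/n$, the information $I_k$ between $U_k$ and the data satisfies
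$$I_k\le\frac{\eta^4d_k^2}{4v^2}.\tag{15}$$

**Step 5: Bound the posterior mean.** Let $\Xi$ be a $d\times d$ matrix of independent standard normal entries. In its polar decomposition $\Xi=U|\Xi|$, the factor $U$ is Haar distributed and independent of $|\Xi|$. By rotation invariance, $\mathbb E|\Xi|=\mu I$ for some $\mu$.

We have $\mathbb E\operatorname{tr}|\Xi|^2=d^2$ and $\mathbb E\operatorname{tr}|\Xi|^4=d^2(2d+1)\le3d^3$. Hölder's inequality gives $d^2\le(\mu d)^{2/3}(3d^3)^{1/3}$, so $\mu^2\ge d/3$. Since $\mathbb E[\Xi\mid U]=\mu U$, Jensen's inequality gives, for every matrix $B$,
$$\mathbb E\exp\big(\mu\operatorname{tr}(B^\top U)\big)\le\exp\big(\|B\|_2^2/2\big).$$

Let $\pi$ be any law on orthogonal matrices, with mean $\bar U$. The entropy inequality states that
$$\mathbb E_\pi\varphi\le\mathrm{KL}(\pi\,\|\,\mathrm{Haar})+\log\mathbb E_{\mathrm{Haar}}e^{\varphi}.$$
Taking $\varphi(U)=\mu^2\operatorname{tr}(\bar U^\top U)$ yields $\|\bar U\|_2^2\le6\,\mathrm{KL}(\pi\,\|\,\mathrm{Haar})/d$.

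Apply this to the posterior law of $U_k$, with mean $\bar U_k$. By (15),
$$\mathbb E\|\bar U_k\|_1\le\big(d_k\,\mathbb E\|\bar U_k\|_2^2\big)^{1/2}\le(6I_k)^{1/2}\le2\eta^2d_k/v.$$
Let $\bar J$ be the posterior mean of $J$. For any estimator $\hat\beta\in\mathcal B$,
$$\mathbb E\operatorname{tr}(\hat\beta GJ)=\mathbb E\operatorname{tr}(\hat\beta G\bar J)\le b\sum_k2\sigma_k^2h_k\,\mathbb E\|\bar U_k\|_1\le2b\eta^2g/v.$$

**Step 6: Sum over the scales.** Choose $\eta$ so small that $4c\tau b\eta^2/v+C_2\eta\le c\tau^2/4$. This choice depends only on $(\gamma,\rho,\kappa,b)$. By (14), the excess worst risk averaged over the prior is at least
$$\frac{c\tau^2g}4=\frac{c\tau^2\eta}{2(2+t^2)}\sum_{k=0}^md_k\lambda_{N_k}w_{d_k}.$$

There are $8d_k$ indices with $N_k\le j<N_{k+1}$. Each has $\lambda_j\le\lambda_{N_k}$ and $j<16d_k$, so $w_j\le2w_{d_k}$. Since $N_0=4$,
$$\sum_{j\ge4}\lambda_jw_j\le16\sum_{k\ge0}d_k\lambda_{N_k}w_{d_k}.$$
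Letting $m\to\infty$ proves the first inequality of the theorem. The second follows from $\sum_{j\le3}\lambda_jw_j\le3\lambda_1w_4$. ∎
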